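\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Dimension-free exponential convergence of the moment-SOS hierarchy for exit location}
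\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy for the exit location of a diffusion from the unit ball of $\R^n$ is known to converge super-polynomially, with constants that degenerate as $n$ grows. We prove an exponential rate in which the dimension does not appear. Suppose that the coefficient tensors have bounded operator norm and that a bound on the mean exit time has a certificate of bounded degree and norm. Then the error at every level $\ell\geq\ell_0$ is at most $e^{-c\ell}$, with $c$ and $\ell_0$ independent of $n$. Accuracy $\eps$ is therefore reached by a semidefinite program of size $n^{\cO(\log(1/\eps))}$. If the data are only bounded and uniformly elliptic, the worst-case level is $\Theta(n+\log(1/\eps))$. The main tool is a way to transport sum-of-squares certificates along a diffusion while controlling their degree and norm.
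\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy turns a generalized moment problem (GMP) into a sequence of semidefinite programs (SDPs). For the expected value of a function at the point where a diffusion leaves a domain, Henrion, Junca and Velasco \cite{HJV} proved that the resulting bounds converge. Schlosser, Tacchi and Lazarev \cite{STL} obtained a polynomial rate; see \cite{GM} for rates for other GMPs. On the unit ball, Schlosser and Tacchi \cite[Theorem 12]{ST} showed that the error at level $\ell$ is eventually below $M(n,s)\ell^{-s}$ for every $s$. They note that $M(n,s)$ is not uniformly bounded \cite[Remark 13]{ST}.

The dependence on $n$ decides whether the hierarchy can be useful where grids are not. The SDP at level $\ell$ has matrices of order $\binom{n+\ell}{\ell}$. This is polynomial in $n$ for fixed $\ell$, and exponential in $n$ once $\ell$ is proportional to $n$. The known rates pass through effective Positivstellens\"atze, and those for the ball and the sphere \cite{Slot,FF} only start at levels proportional to $n$. Recent work on general sets \cite{HVZ,Opt} has settled the optimal dependence on $\ell$ for static problems, with constants that may depend on $n$. Thus the existing theory does not exclude that a fixed accuracy always costs an SDP of exponential size. The experiment in \cite[Section 7.4]{HJV}, on a different domain, is more optimistic: one fixed level gives a gap below $2\%$ in all the dimensions tested.

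We show that the level needed for a given accuracy is independent of $n$, provided the data are bounded in a tensor operator norm and a bound on the mean exit time is certified at a fixed level. The error is then at most $e^{-c\ell}$, uniformly in the dimension and the initial point (Theorem \ref{thm:main}). The nonlinearity need not be small, and no sparsity or symmetry is assumed. Without these two hypotheses, the same rate holds from a level proportional to $n$ on (Theorem \ref{thm:high}). Both results are optimal in order (Corollary \ref{cor:level}). To our knowledge, these are the first bounds for this hierarchy that are uniform in the dimension.

Instead of approximating the solution first and certifying afterwards, we build the approximation and its certificate together. The norm that we use is a matrix-valued version of the spectral norm of a form in \cite{BKS}. Operator norms of coefficient tensors also govern Carleman linearization \cite{FP,Liu}, which treats short times or weak nonlinearities. Low-degree truncations of high-dimensional Kolmogorov equations appear in \cite{Bravyi}. These three works on dynamics involve neither a boundary nor certificates. Other borrowed ideas are credited where they are used.

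\section{Notation}

Let $n\geq2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix. We set $b(x):=1-|x|^2$, $\bB:=\{b\geq0\}$ and $\bS:=\{b=0\}$. Integrals over $\bB$ and the norm $\|\cdot\|_{L^2}$ refer to the uniform probability measure. The polynomials of degree at most $d$ form the space $\R_d[x]$. The truncated quadratic module $\cQ_\ell(b)$ consists of all $s_0+bs_1$, where $s_0,s_1$ are sums of squares of degree at most $2\ell$ and $2\ell-2$. For the sphere we put $\cQ_\ell(-b,b):=\cQ_\ell(b)+b\,\R_{2\ell-2}[x]$. A \emph{column} is a column vector of polynomials of any length, and $(\sigma;\sigma')$ denotes two columns stacked. Differential operators act entrywise. A statement containing $\pm$ holds for both signs.

The data will be bounded in terms of one integer $D\geq2$. \emph{The positive constants $c,C,C_0,C_1$ and those implied by $\cO(\cdot)$ depend only on $D$, and never on $n$.} The values of $c$ and $C$ may change from line to line.

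\section{Preliminaries}

We need two ways to certify that a polynomial is small on $\bB$. The first is suited to degrees below $n$, the second to degrees above $n$.

\subsection{Certificates of controlled size}

Let $m_k(x):=\big(\sqrt{|\alpha|!/\alpha!}\;x^\alpha\big)_{|\alpha|\leq k}$, where $|\alpha|=\alpha_1+\dots+\alpha_n$. The block of degree $j$ is an isometric copy of $x^{\otimes j}$, so $|m_k|^2=\sum_{j\leq k}|x|^{2j}$.

\begin{dfn}[Size]
For a rectangular matrix $P$ of polynomials, let
\[
[P]_k:=\min\big\{\|G\| : P=(m_k\otimes I)^\top G\,(m_k\otimes I)\big\},
\]
where $G$ is a constant matrix and the identity matrices match the format of $P$. The value is finite exactly when $\deg P\leq2k$. For $k\geq1$, we say that $P$ has \emph{size at most $k$} if $[P]_k\leq e^k$.

For pairs of columns $\sigma=(\sigma_0,\sigma_1)$ and $\sigma'=(\sigma_0',\sigma_1')$ of the same format, put
\[
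\langle\sigma,\sigma'\rangle:=\sigma_0^\top\sigma_0'+b\,\sigma_1^\top\sigma_1',\qquad
[\sigma]_k:=\max\{[\sigma_0]_k,[\sigma_1]_k\}.
\]
The polynomials with a \emph{certificate of size at most $k$} form the set
\[
\cC_k:=\{\langle\sigma,\sigma\rangle : [\sigma]_k\leq e^k\}\subset\cQ_{2k+1}(b).
\]
\end{dfn}

For a constant matrix $Z$ we have $[Zm_k]_k\leq\|Z\|$. Hence a vector field $\sum_{j\leq k}Z_jx^{\otimes j}$ has $[\cdot]_k\leq\sum_j\|Z_j\|$. Also $[b]_1\leq1$. The following rules are proved in the Appendix.

\begin{lem}\label{lem:norm}
\leavevmode
\begin{enumerate}
\item[(a)] The norm $[\cdot]_k$ is non-increasing in $k$. Moreover $[P^\top]_k=[P]_k$, $[P\otimes I]_k\leq[P]_k$, and $[(\sigma;\sigma')]_k^2\leq[\sigma]_k^2+[\sigma']_k^2$ for columns $\sigma,\sigma'$.
\item[(b)] $[PQ]_{j+k}\leq(1+\min\{j,k\})\,[P]_j[Q]_k$.
\item[(c)] A scalar polynomial $p$ satisfies $[\nabla p]_j\leq2j[p]_j$. If $1\leq k\leq n$, $\sigma$ is a column, $\xi\in\R[x]^n$ and $H\in\R[x]^{n\times n}$ is symmetric, then
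\begin{align*}
[(\partial_1\sigma;\dots;\partial_n\sigma)]_k&\leq3\sqrt{kn}\,[\sigma]_k,\\
\big[\textstyle\sum_i\xi_i\partial_i\sigma\big]_{j+k}&\leq2(1+j)\,k\,[\xi]_j[\sigma]_k,\\
\big[\textstyle\sum_{i,l}H_{il}\partial_i\partial_l\sigma\big]_{j+k}&\leq7(1+j)\,kn\,[H]_j[\sigma]_k.
\end{align*}
\end{enumerate}
\end{lem}

In particular, the elements of $\cC_k$ have size $\cO(k)$, and so does a product of $\cO(k)$ polynomials of size $\cO(1)$. We multiply certificates by the rule
\[
\omega\star\sigma:=\big((\omega_0\otimes\sigma_0;\;b\,\omega_1\otimes\sigma_1),\ (\omega_0\otimes\sigma_1;\;\omega_1\otimes\sigma_0)\big).
\]
By direct expansion and Lemma \ref{lem:norm},
\begin{equation}\label{eq:star}
\langle\omega\star\sigma,\omega\star\sigma\rangle=\langle\omega,\omega\rangle\langle\sigma,\sigma\rangle,\qquad
[\omega\star\sigma]_{j+k+1}\leq3(1+j)[\omega]_j[\sigma]_k.
\end{equation}

\begin{lem}\label{lem:cert}
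Let $j,k\geq1$.
\begin{enumerate}
\item[(a)] A sum or integral of elements of $\cC_k$, with non-negative weights of total mass at most $e^{2j}$, lies in $\cC_{k+j}$.
\item[(b)] $\cC_j\cdot\cC_k\subset\cC_{k+3j}$.
\item[(c)] If $p$ is scalar and $[p]_k\leq a\leq e^k$, then $(k+1)a\pm p\in\cC_k$.
\end{enumerate}
\end{lem}

\begin{proof}
For a sum in (a), multiply the columns by the square roots of the weights and stack them. This also shows that $\cC_k$ is convex. A convex set in finite dimension contains the mean of every bounded measurable function with values in it, which settles integrals. Part (b) follows from \eqref{eq:star}. For (c), write $p=m_k^\top Gm_k$ with $G$ symmetric and $\|G\|\leq a$. With $Z:=\mathrm{diag}(\sqrt{k-|\alpha|})$ we have
\[
(k+1)a\pm p=|(aI\pm G)^{1/2}m_k|^2+b\,|\sqrt a\,Zm_k|^2 .
\]
The two columns have norm at most $\sqrt{2a}\leq e^k$ and $\sqrt{ka}\leq e^k$.
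\end{proof}

\subsection{Certificates from a mean square bound}

The next statement is the classical reproducing kernel bound on the sphere, read as a certificate.

\begin{lem}\label{lem:L2}
Let $k\geq1$, $p\in\R_k[x]$ and $\nu_k:=\frac{n+2}{2}\binom{n+4+k}{k}$. Then $\eps\pm p\in\cQ_k(b)$ for every $\eps\geq(\nu_k\int_\bB bp^2)^{1/2}$.
\end{lem}

\begin{proof}
Assume $p\neq0$. The uniform probability measure on the unit sphere of $\R^n\times\R^4$ has marginal density $\frac{n+2}{2}b$ on $\bB$. Choose polynomials $Y_1,\dots,Y_N$ of degree at most $k$ that form an orthonormal basis of the restrictions of such polynomials to this sphere, with $Y_1$ a multiple of $p(x)$. Then $N\leq\binom{n+4+k}{k}$, and $\sum_iY_i^2=N$ on the sphere by rotation invariance. So, on the sphere, $\eps^2-p^2$ is a sum of squares $Y^2$ with $\deg Y\leq k$.

For a unit vector $\theta\in\R^4$, write $Y(x,\sqrt{b}\,\theta)=Y_{\rm ev}+\sqrt b\,Y_{\rm odd}$ by separating the even and odd parts in the last four variables. Here $Y_{\rm ev}\in\R_k[x]$ and $Y_{\rm odd}\in\R_{k-1}[x]$. The average of $Y^2$ over $\pm\theta$ is $Y_{\rm ev}^2+bY_{\rm odd}^2$. Hence $\eps^2-p^2\in\cQ_k(b)$. Finally, $2\eps(\eps\pm p)=(\eps\pm p)^2+(\eps^2-p^2)$.
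\end{proof}

\section{Exit location estimation}

Let $f\in\R[x]^n$ and $g\in\R[x]$, let $F$ be a polynomial matrix with $n$ rows, and set $A=(a_{ij}):=FF^\top$. With $W$ a Brownian motion, consider
\[
dX_t=f(X_t)\,dt+\sqrt{2/n}\;F(X_t)\,dW_t,\qquad X_0=x_0\in\bB .
\]
The factor $\sqrt{2/n}$ fixes the unit of time so that Brownian motion leaves $\bB$ in a time of order one. Changing the unit of time does not affect the exit location. The generator and its carr\'e du champ are
\[
\cL v:=\frac1n\sum_{i,j}a_{ij}\partial_i\partial_jv+f\cdot\nabla v,\qquad
\Gamma(v,w):=\frac1n\nabla v^\top A\nabla w,
\]
so that $\cL(vw)=v\cL w+w\cL v+2\Gamma(v,w)$. Our sign for $\cL$ is opposite to that of \cite{HJV}. Let $\tau$ be the hitting time of $\bS$. The quantity to compute is $v^\star(x_0):=\E_{x_0}g(X_\tau)$, and the hierarchy of \cite{HJV} is
\begin{equation}\label{eq:hier}
v^\star_\ell(x_0):=\sup\big\{v(x_0) : v\in\R_{2\ell}[x],\ \ \cL v\in\cQ_\ell(b),\ \ g-v\in\cQ_\ell(-b,b)\big\}.
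\end{equation}
Our first assumption is that of \cite{ST} with its constants made explicit.

\begin{asm}\label{asm:1}
The degrees of $f$, $F$ and $g$ are at most $D$. On $\bB$ we have $|f|\leq D$ and $|g|\leq D$, and the eigenvalues of $A$ lie in $[1/D,D]$.
\end{asm}

\begin{asm}\label{asm:2}
\leavevmode
\begin{enumerate}
\item[\bf 2.1] $f$, $F$ and $g$ have size at most $D$.
\item[\bf 2.2] There is $\rho\in\cC_D$ such that $u:=b\rho$ satisfies $-\cL u-1\in\cC_D$.
\end{enumerate}
\end{asm}

Either assumption bounds the mean exit time, by It\^o's formula. Assumption 2.2 gives $\E_x\tau\leq u(x)$, and it asks that this bound be provable at a fixed level. Under Assumption \ref{asm:1}, the function $\phi:=e^{2D^2n(x_1+1)}$ satisfies $\cL\phi\geq1$ on $\bB$, whence
\begin{equation}\label{eq:time}
\sup_{x\in\bB}\E_x\tau\leq e^{4D^2n}.
\end{equation}
In both cases, Dynkin's formula $\E_xv(X_\tau)=v(x)+\E_x\int_0^\tau\cL v(X_t)\,dt$ holds for $v\in C^2(\bB)$. It shows that every feasible $v$ lies below $v^\star$. So
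\[
\err_\ell:=\sup_{x_0\in\bB}\big(v^\star(x_0)-v^\star_\ell(x_0)\big)
\]
lies in $[0,\infty]$, and it is non-increasing in $\ell$.

\begin{rem}[Examples]\label{rem:ex}
Let $F=I$ and $f=\sum_{j=0}^dZ_jx^{\otimes j}$, with $d$ and the norms $\|Z_j\|$ bounded. Suppose that the terms of degree $j\geq2$ conserve $|x|^2$, that $x^\top Z_1x\geq-\kappa|x|^2$ with $\kappa\geq0$, and that $\delta:=1-\kappa-|Z_0|$ is bounded below by a positive constant. Writing $Z_0=|Z_0|\theta$ with $|\theta|=1$, we get
\[
-\tfrac12\cL b=\delta+x^\top(Z_1+\kappa I)x+\kappa b+\tfrac12|Z_0|\,(|x+\theta|^2+b).
\]
Thus Assumption 2.2 holds with $u=b/(2\delta)$ and $D$ independent of $n$. This covers the Lorenz-96 nonlinearity $\beta(x_{i+1}-x_{i-2})x_{i-1}$ for any fixed $\beta$, since its tensor has norm at most $2|\beta|$. One may also add multiplicative noise, $F=(I\ \ F_1)$ with $F_1\in\R[x]^{n\times n}$ of bounded size. This adds the square $|n^{-1/2}(F_1\otimes I)\,\mathrm{vec}(I)|^2$ to the right-hand side.
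\end{rem}

As in \cite{STL,ST}, an approximate solution is made feasible by subtracting a multiple of an exit time bound.

\begin{lem}\label{lem:transfer}
Let $g,u,w\in\R_{2\ell}[x]$, with $u$ and $w-g$ divisible by $b$. If $-\cL u-1\in\cQ_\ell(b)$ and $\eps\pm\cL w\in\cQ_\ell(b)$, then $\err_\ell\leq2\eps\max_\bB u$.
\end{lem}

\begin{proof}
The polynomial $w-\eps u$ is feasible for \eqref{eq:hier}, because $\cL(w-\eps u)=(\eps+\cL w)+\eps(-\cL u-1)$. In the same way $\cL(w+\eps u)\leq0$ on $\bB$, so Dynkin's formula gives $v^\star\leq w+\eps u$.
\end{proof}

\section{Transporting certificates along the diffusion}\label{sec:transport}

Throughout this section, only Assumption \ref{asm:2} is in force. Put $\lambda:=-\cL u$ and
\[
Mq:=\cL(uq)=u\cL q+2\Gamma(u,q)-\lambda q .
\]
We want to apply Lemma \ref{lem:transfer} to $w=g+uq$, so we look for $q$ such that the residual $\cL g+Mq$ is small. No boundary condition is left. The operator $M$ generates a diffusion that slows down near $\bS$ and is killed at rate $\lambda\geq1$. We first make the residual small near $\bS$. The semigroup of $M$ then spreads this smallness over $\bB$ in bounded time.

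Let $k\geq1$ be a parameter. We write
\[
p\preceq q\quad\text{if}\quad q-p\in\cC_{\cO(k)} .
\]
By Lemma \ref{lem:cert}, such relations can be multiplied by elements of $\cC_{\cO(k)}$, and summed or integrated with total weight $e^{\cO(k)}$. Whenever we sum or integrate, the implied constant is uniform over the terms. We record two consequences.

First, suppose that $p_i$ and $a_i-p_i$ lie in $\cC_{\cO(1)}$ for $\cO(k)$ indices $i$, where the $a_i$ are constants. Then telescoping gives
\begin{equation}\label{eq:prod}
0\preceq\textstyle\prod_ip_i\preceq\prod_ia_i .
\end{equation}
Second, for a constant $\eta\in[0,1]$ and $0\leq j\leq k$,
\begin{equation}\label{eq:young}
u^j\eta^{k-j}\preceq u^k+\eta^k .
\end{equation}
Indeed, the difference equals $u^{k-j}\eta^j+(u^j-\eta^j)(u^{k-j}-\eta^{k-j})$. The last product is $(u-\eta)^2$ times a sum of at most $k^2$ monomials in $u$ and $\eta$.

For a column $\sigma$, let $\nabla_F\sigma:=\sqrt{2/n}\,(F^\top\otimes I)(\partial_1\sigma;\dots;\partial_n\sigma)$. Then $\cL|\sigma|^2=2\sigma^\top\cL\sigma+|\nabla_F\sigma|^2$. Let $w$ be a scalar polynomial of size $\cO(1)$. Lemma \ref{lem:norm} gives an integer $E=\cO(1)$ such that, for $1\leq j\leq n$,
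\begin{equation}\label{eq:bern}
[\cL\sigma]_{j+E}\leq Cj[\sigma]_j,\qquad
[\Gamma(w,\sigma)]_{j+E}\leq C\frac jn[\sigma]_j,\qquad
[\nabla_F\sigma]_{j+E}\leq C\sqrt j\,[\sigma]_j .
\end{equation}
So in degrees below $n$, the generator obeys the bounds of a first-order operator. In what follows, the hypothesis $n\geq Ck$ ensures that \eqref{eq:bern} is only used for $j\leq n$.

\begin{lem}[A residual that is small near the sphere]\label{lem:local}
There are $C_0$ and $C$ with the following property. If $n\geq Ck$, then there is $q$ of degree $\cO(k)$ such that $R:=\cL g+Mq$ has size $\cO(k)$ and
\[
\pm R\preceq C_0^ku^k+e^{-k}.
\]
\end{lem}

\begin{proof}
We will divide repeatedly by $\lambda$. To stay among polynomials, we first replace $\cL g$ by a multiple of $\lambda^{3k}$.

By Lemma \ref{lem:cert}(c), there is $\Lambda=\cO(1)$, $\Lambda\geq2$, with $\Lambda-\lambda\in\cC_{\cO(1)}$ and $\Lambda\pm\cL g\in\cC_{\cO(1)}$. For $N\geq3k$, put
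\[
y:=\lambda/\Lambda,\qquad\chi:=\sum_{i<3k}\binom Ni y^i(1-y)^{N-i}.
\]
Since $\lambda-1\in\cC_D$, we can apply \eqref{eq:prod} with the bound $1$ for $y$ and the bound $1-1/\Lambda$ for $1-y$. For a suitable $N=\cO(k)$ this gives
\[
0\preceq\chi\preceq\Big(\frac{eN}{3k}\Big)^{3k}\Big(1-\frac1\Lambda\Big)^{N-3k}\leq\frac{e^{-k}}{2\Lambda}.
\]
Hence $\pm\chi\cL g\preceq e^{-k}/2$. By the binomial theorem, $r_0:=(1-\chi)\cL g$ equals $\lambda^{3k}p_{0,0}$, where $p_{0,0}$ has size at most some $k_0=\cO(k)$.

Let $U_j:=(ku)^j/j!$, $U_{-1}:=0$ and $\eta:=\sqrt{k/n}$. For $m=0,\dots,k$, we construct polynomials $r_m\in r_0+M\R_{\cO(k)}[x]$ of the form
\begin{equation}\label{eq:rm}
r_m=\lambda^{3(k-m)}\sum_{j=0}^mU_j\,p_{m,j},\qquad
[p_{m,j}]_{k_0+mE'}\leq e^{k_0}C^m\eta^{m-j},
\end{equation}
where $E'=\cO(1)$ and $C$ do not depend on $m$. For every polynomial $w$, the chain rule gives
\begin{equation}\label{eq:move}
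U_j\lambda w+M\Big(\frac{U_jw}{j+1}\Big)
=U_{j-1}\cdot k\Gamma(u,u)w+U_j\cdot2\Gamma(u,w)+U_{j+1}\cdot\frac{\cL w}{k}.
\end{equation}
For $m<k$, we obtain $r_{m+1}$ by applying \eqref{eq:move} to each term of $r_m$. Here $w=\lambda^ap$, with $p=p_{m,j}$ and $a=3(k-m)-1$. We have
\begin{align*}
\Gamma(u,w)&=\lambda^a\Gamma(u,p)+a\lambda^{a-1}\Gamma(u,\lambda)p,\\
\cL w&=\lambda^a\cL p+a\lambda^{a-1}\big(p\cL\lambda+2\Gamma(\lambda,p)\big)+a(a-1)\lambda^{a-2}\Gamma(\lambda,\lambda)p .
\end{align*}
So the three coefficients on the right of \eqref{eq:move} are divisible by $\lambda^{a-2}=\lambda^{3(k-m-1)}$.

By \eqref{eq:bern}, the polynomials $\Gamma(u,u)$, $\Gamma(u,\lambda)$ and $\Gamma(\lambda,\lambda)$ have $[\cdot]_{\cO(1)}\leq C/n$. Moreover $a$ and the index $k_0+mE'$ are $\cO(k)$. Hence, after raising the index by $E'$, the norms of the three quotients are at most $C\eta^2$, $C\eta^2$ and $C$ times the norm of $p$, in this order. This proves \eqref{eq:rm} for $m+1$.

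Now take $m=k$. Lemma \ref{lem:cert}(c), the bound $k^j/j!\leq e^k$ and \eqref{eq:young} give
\[
\pm r_k\preceq C^k\sum_{j=0}^ku^j\eta^{k-j}\preceq C_0^k(u^k+\eta^k),
\]
with $C_0$ independent of $\eta$. If $n/k$ exceeds a suitable constant, then $(C_0\eta)^k\leq e^{-k}/2$. The polynomial $R:=r_k+\chi\cL g$ has the required properties.
\end{proof}

The next lemma shows that the semigroup of $M$ preserves certificates, and not only positivity. Its proof adapts the Dyson expansion used to prove complete positivity of quantum dynamical semigroups \cite{Davies}.

\begin{lem}[Transport]\label{lem:transport}
There are $h\in(0,1]$ and $C$, depending only on $D$, with the following property. If $n\geq Ck$, then there is $N=\cO(k)$ such that the operators $T_t:=\sum_{m=0}^Nt^mM^m/m!$ satisfy, uniformly in $t\in[0,h]$:
\begin{enumerate}
\item[(a)] if $w\in\R[x]$ has size at most $k$, then $T_tw$ has size $\cO(k)$ and $\pm\frac{h^{N+1}}{N!}M^{N+1}w\preceq e^{-k}$;
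\item[(b)] if $p\in\cC_k$, then $-e^{-k}\preceq T_tp$.
\end{enumerate}
\end{lem}

\begin{proof}
We first let $M$ act on certificates. For a pair $\sigma=(\sigma_0,\sigma_1)$, the product rule and $u=b\rho$ give
\begin{align*}
M|\sigma_0|^2&=2\sigma_0^\top K_0\sigma_0+\rho\,b\,|\nabla_F\sigma_0|^2,\\
M(b|\sigma_1|^2)&=2b\,\sigma_1^\top K_1\sigma_1+\rho\,\big(b^2|\nabla_F\sigma_1|^2+|\nabla_Fb|^2|\sigma_1|^2\big),
\end{align*}
where
\[
K_0:=M+\tfrac12\lambda,\qquad
K_1:=K_0+2\rho\,\Gamma(b,\cdot)+\tfrac12\rho\,\cL b+\Gamma(\rho,b).
\]
Write $\rho=\langle\omega,\omega\rangle$ with $[\omega]_D\leq e^D$, and define linear maps on pairs by
\[
K\sigma:=(K_0\sigma_0,K_1\sigma_1),\qquad
V\sigma:=\omega\star\big((b\nabla_F\sigma_1;\ \nabla_Fb\otimes\sigma_1),\ \nabla_F\sigma_0\big).
\]
By \eqref{eq:star} and polarization,
\begin{equation}\label{eq:lind}
M\langle\sigma,\sigma'\rangle=\langle K\sigma,\sigma'\rangle+\langle\sigma,K\sigma'\rangle+\langle V\sigma,V\sigma'\rangle .
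\end{equation}
By \eqref{eq:bern}, after enlarging $E\geq1$, there is $C_1\geq1$ such that for $1\leq j\leq n$
\[
[Mw]_{j+E}\leq C_1j[w]_j,\qquad
[K\sigma]_{j+E}\leq C_1j[\sigma]_j,\qquad
[V\sigma]_{j+E}\leq\sqrt{C_1j}\,[\sigma]_j .
\]
Fix $h:=e^{-3}/(3C_1(2E+1))$. Let $N$ be a large constant multiple of $k$, put $J:=k+2NE$ and $\vartheta:=C_1J$, and assume $n\geq J$. Then $3\vartheta h\leq e^{-3}N$, and therefore
\begin{equation}\label{eq:tail}
(3\vartheta h)^m/m!\leq e^{-2m}\qquad\text{for }m>N .
\end{equation}

For (a), note that $[M^mw]_J\leq\vartheta^me^k$ for $m\leq N+1$. Hence $[T_tw]_J\leq e^{k+N}\leq e^J$, and
\[
\big[h^{N+1}M^{N+1}w/N!\big]_J\leq(N+1)e^{k-2N}.
\]
The claim follows from Lemma \ref{lem:cert}(c) when $N/k$ is large enough.

For (b), let $p=\langle\sigma,\sigma\rangle$ with $[\sigma]_k\leq e^k$. For $r\geq0$ and a multi-index $a=(a_0,\dots,a_r)$, set
\[
\sigma^{(a)}:=K^{a_r}VK^{a_{r-1}}\cdots VK^{a_0}\sigma .
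\]
Let $\Delta_r$ be the simplex $\{s\in[0,\infty)^{r+1}:s_0+\dots+s_r=t\}$ with the measure $ds_1\cdots ds_r$, which is a unit point mass if $r=0$. Iterating \eqref{eq:lind} $m$ times produces $\langle\sigma^{(a)},\sigma^{(a')}\rangle$ exactly $(a+a')!/(a!\,a'!)$ times whenever $r+|a|+|a'|=m$. In that case $\int_{\Delta_r}s^{a+a'}ds=t^m(a+a')!/m!$. Thus
\begin{equation}\label{eq:dyson}
\frac{t^m}{m!}M^mp=\sum_{r+|a|+|a'|=m}\ \int_{\Delta_r}\frac{s^a}{a!}\frac{s^{a'}}{a'!}\,ds\ \langle\sigma^{(a)},\sigma^{(a')}\rangle .
\end{equation}
We complete the terms with $m\leq N$ to a certificate by setting
\[
\tilde p:=\sum_{r=0}^N\int_{\Delta_r}\langle Y_r(s),Y_r(s)\rangle\,ds,\qquad
Y_r(s):=\sum_{a\in\N^{r+1},\,|a|\leq N}\frac{s^a}{a!}\,\sigma^{(a)} .
\]
For $r,|a|\leq N$ we have $[\sigma^{(a)}]_J\leq\vartheta^{|a|+r/2}e^k$. On $\Delta_r$ we have $\sum_{|a|=i}s^a/a!=t^i/i!$. Hence $[\vartheta^{-r/2}Y_r(s)]_J\leq e^{k+\vartheta h}\leq e^J$. The remaining weights have total mass $\sum_r\vartheta^rt^r/r!\leq e^N$. By Lemma \ref{lem:cert}(a), $\tilde p\in\cC_{J+N}$.

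By \eqref{eq:dyson}, the difference $\tilde p-T_tp$ consists of the terms of $\tilde p$ with $r+|a|+|a'|>N$. Lemma \ref{lem:norm}(b) and \eqref{eq:tail} give
\begin{align*}
[\tilde p-T_tp]_{2J+1}&\leq3(J+1)e^{2k}\sum_{r+i+i'>N}\frac{(\vartheta t)^{r+i+i'}}{r!\,i!\,i'!}\\
&=3(J+1)e^{2k}\sum_{m>N}\frac{(3\vartheta t)^m}{m!}\ \leq\ 3(J+1)e^{2k-2N}.
\end{align*}
When $N/k$ is large enough, Lemma \ref{lem:cert}(c) yields $\tilde p-T_tp\preceq e^{-k}$. This proves (b).
\end{proof}

\section{Convergence rate}

We can now state the main result.

\begin{thm}\label{thm:main}
There are $c>0$ and $\ell_0$, depending only on $D$, such that under Assumptions \ref{asm:1} and \ref{asm:2}, in every dimension $n$,
\[
0\leq v^\star(x_0)-v^\star_\ell(x_0)\leq e^{-c\ell}\qquad\text{for all }\ell\geq\ell_0\text{ and }x_0\in\bB .
\]
\end{thm}

We treat the levels below and above the dimension separately.

\begin{prop}\label{prop:low}
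Under Assumption \ref{asm:2}, we have $\err_\ell\leq Ce^{-c\min\{\ell,n\}}$ whenever $\min\{\ell,n\}\geq C$.
\end{prop}

\begin{proof}
Let $k\geq1$ and $n\geq Ck$, with $C$ large. It suffices to show that $\err_\ell\leq Ce^{-k}$ for some $\ell=\cO(k)$.

We first construct a certified supersolution of $\partial_t-M$. By \eqref{eq:bern} and Lemma \ref{lem:cert}(c), $k\Gamma(u,u)\preceq\theta/2$ for some $\theta=\cO(k/n)$. We may assume $\theta\leq1$ and $kC_0^k\theta^k\leq e^{-k}$. Using $1\preceq\lambda$ and \eqref{eq:young}, we obtain
\[
Mu^k=(k+1)\big(-\lambda u^k+k\Gamma(u,u)u^{k-1}\big)
\preceq\frac{k+1}{2}(\theta^k-u^k)\preceq k\theta^k-\frac k2u^k .
\]
Also $M1=-\lambda\preceq0$. It follows that, for non-negative $a,t=\cO(1)$, the polynomial
\[
\varphi_a(t):=C_0^ke^{-kt/2}u^k+(a+t)e^{-k}
\]
has size $\cO(k)$ and satisfies $M\varphi_a(t)\preceq\partial_t\varphi_a(t)$.

Choose $\bar u=\cO(1)$ with $\bar u-u\in\cC_{\cO(1)}$, and an integer $i_0=\cO(1)$ with $C_0\bar u\,e^{-i_0h/2}\leq e^{-1}$. We claim that for $i=0,\dots,i_0$ there is $q_i$ of degree $\cO(k)$ such that $R_i:=\cL g+Mq_i$ has size $\cO(k)$ and
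\begin{equation}\label{eq:ind}
\pm R_i\preceq\varphi_{1+3i}(ih).
\end{equation}
The implied constants grow with $i$. This is harmless because $h$ and $i_0$ depend only on $D$.

The case $i=0$ is Lemma \ref{lem:local}. Assume \eqref{eq:ind} for some $i<i_0$, and let $\psi(t):=\varphi_{1+3i}(ih+t)$ for $t\in[0,h]$. Choose $k'=\cO(k)$, $k'\geq k$, such that $R_i$ and $\psi(t)$ have size at most $k'$, and such that $\psi(0)\pm R_i$ and $\psi'(t)-M\psi(t)$ lie in $\cC_{k'}$. Take $N$ and $T_t$ from Lemma \ref{lem:transport} with parameter $k'$, and set
\[
R_{i+1}:=T_hR_i,\qquad q_{i+1}:=q_i+\sum_{m=1}^N\frac{h^m}{m!}M^{m-1}R_i .
\]
Then $R_{i+1}=\cL g+Mq_{i+1}$ has size $\cO(k)$. Integrating the derivative of $t\mapsto T_{h-t}\psi(t)$ gives
\[
\psi(h)\pm R_{i+1}=T_h\big(\psi(0)\pm R_i\big)+\int_0^hT_{h-t}\big(\psi'-M\psi\big)(t)\,dt+\int_0^h\frac{(h-t)^N}{N!}M^{N+1}\psi(t)\,dt .
\]
By Lemma \ref{lem:transport}, each of the three terms is $\succeq-e^{-k}$. This proves \eqref{eq:ind} for $i+1$.

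By \eqref{eq:prod}, $u^k\preceq\bar u^k$. So \eqref{eq:ind} for $i=i_0$ gives $\pm\cL(g+uq_{i_0})\preceq(2+4i_0)e^{-k}$. Lemma \ref{lem:transfer} now applies at a level $\ell=\cO(k)$.
\end{proof}

\begin{rem}\label{rem:general}
Ellipticity was not used in Proposition \ref{prop:low}. The only properties of $b$ that we used are that it has bounded size and that $1-|x|^2$ has a certificate of bounded size; the latter enters only through Lemma \ref{lem:cert}(c). The proposition therefore holds for degenerate diffusions on any set $\{b\geq0\}$ for which $b$ has size at most $D$ and $1-|x|^2\in\cC_D$, where $\cC_D$ and the hierarchy are formed with this $b$.
\end{rem}

For high levels we use the trial spaces $b\,\R_k[x]$ of \cite{ACH} and their orthogonal decomposition from \cite{Xu}. The generator is banded in this decomposition, which leads to exponential decay as for inverses of band matrices \cite{DMS}. What has to be shown is that the decay starts at degree $\cO(n)$ and has a rate independent of $n$.

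\begin{thm}\label{thm:high}
Under Assumption \ref{asm:1}, we have $\err_\ell\leq e^{-c\ell}$ for all $\ell\geq Cn$.
\end{thm}

\begin{proof}
We use Kellogg's inequality \cite{Kellogg}: $\max_\bB|\nabla q|\leq d^2\max_\bB|q|$ for $q\in\R_d[x]$. Applied to $g$, to its directional derivatives, and to $\xi^\top A\xi'$ for unit vectors $\xi,\xi'$, it shows that $|\cL g|\leq C$ and $\|\partial_iA\|\leq C$ on $\bB$. Hence $\beta:=\operatorname{div}A-nf$ satisfies $|\beta|\leq Cn$ on $\bB$.

Let $H^1_0$ be the Sobolev space of the open ball, with norm $\|\nabla y\|_{L^2}$. For $z\in C^2(\bB)$ and $y\in H^1_0$,
\[
\cB(z,y):=-n\int_\bB y\,\cL z=\int_\bB\big(\nabla y^\top A\nabla z+y\,\beta\cdot\nabla z\big).
\]
Let $p$ be either $-1$ or $-\cL g$, so that $\deg p\leq3D$. Let $z\in C^\infty(\bB)$ solve $\cL z=p$ with $z=0$ on $\bS$ \cite[Chapter 6]{GT}. By Dynkin's formula and \eqref{eq:time}, $|z|\leq e^{Cn}$. Taking $y=z$ gives $\|\nabla z\|_{L^2}^2\leq Cn\|z\|_{L^2}(1+\|\nabla z\|_{L^2})$, and so $\|\nabla z\|_{L^2}\leq e^{Cn}$.

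\emph{Decomposition.} Let $\cV_j$ be the orthogonal complement of $\R_{j-1}[x]$ in $\R_j[x]$ for the weight $b$. The map $w\mapsto\Delta(bw)$ sends $\R_j[x]$ to itself. It is injective by the maximum principle, hence bijective. Integration by parts then shows that the spaces $b\cV_j$ are mutually orthogonal in $H^1_0$, and that only $0$ is orthogonal to all of them. So $z=\sum_jz_j$ with $z_j\in b\cV_j$. Write $z_{<k}$ and $z_{\geq k}$ for the sums over $j<k$ and $j\geq k$. By the definition of $\cV_j$, the tail $z_{\geq k}$ is orthogonal to $\R_{k-1}[x]$ in the unweighted space $L^2$.

The operator $-\operatorname{div}((I-xx^\top)\nabla)$ is symmetric on polynomials in $L^2$. It preserves each $\R_j[x]$ and multiplies the part of degree $j$ by $j(j+n)$. It therefore acts as $j(j+n)$ on the unweighted orthogonal polynomials of degree $j$. Its quadratic form is at most $\|\nabla y\|_{L^2}^2$. Applying this to the partial sums of $z_{\geq k}$, we get
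\begin{equation}\label{eq:poinc}
k\,\|z_{\geq k}\|_{L^2}\leq\|\nabla z_{\geq k}\|_{L^2}.
\end{equation}

\emph{Decay.} Let $k\geq Cn$, with $C$ so large that $k>3D$ and $|\beta|/k\leq1/(2D)$. Since $\deg p<k$, we have $\cB(z,z_{\geq k})=0$. Since $\deg\cL z_j\leq j+2D$, we have $\cB(z_j,z_{\geq k})=0$ for $j<k-2D$. With $y:=\sum_{k-2D\leq j<k}z_j$, these identities and \eqref{eq:poinc} give
\[
\frac1{2D}\|\nabla z_{\geq k}\|_{L^2}^2\leq\cB(z_{\geq k},z_{\geq k})=-\cB(y,z_{\geq k})\leq2D\,\|\nabla y\|_{L^2}\|\nabla z_{\geq k}\|_{L^2}.
\]
Thus $t_k:=\|\nabla z_{\geq k}\|_{L^2}^2$ satisfies $t_k\leq16D^4(t_{k-2D}-t_k)$, that is, $t_k\leq\frac{16D^4}{1+16D^4}\,t_{k-2D}$. By iteration,
\begin{equation}\label{eq:decay}
\|\nabla z_{\geq k}\|_{L^2}\leq e^{Cn-ck}.
\end{equation}

\emph{Certification.} The residual $r:=\cL z_{<k}-p=-\cL z_{\geq k}$ is a polynomial of degree at most $\ell:=k+2D$. Let $\eps:=(\nu_\ell\int_\bB br^2)^{1/2}$. By Lemma \ref{lem:L2}, $\eps\pm r\in\cQ_\ell(b)$, and in particular $|r|\leq\eps$ on $\bB$. Kellogg's inequality for $br$ now gives
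\[
\eps^2=\frac{\nu_\ell}{n}\,\cB(z_{\geq k},br)\leq C\nu_\ell\,(\ell+2)^2\,\eps\,\|\nabla z_{\geq k}\|_{L^2}.
\]
For every $\delta>0$ we have $\binom{n+4+\ell}{\ell}\leq(1+1/\delta)^{n+4}(1+\delta)^\ell$. Taking $\delta$ small compared with the constant $c$ in \eqref{eq:decay}, we conclude that $\eps\leq e^{Cn-c\ell}$, with new constants. For $\ell\geq Cn$ this is at most $1/2$.

Let $\tilde u:=2z_{<k}$ for the choice $p=-1$, and $w:=g+z_{<k}$ for the choice $p=-\cL g$. Then $-\cL\tilde u-1\in\cQ_\ell(b)$ and $e^{Cn-c\ell}\pm\cL w\in\cQ_\ell(b)$. Since $-\cL\tilde u\leq3$ on $\bB$, \eqref{eq:time} gives $\tilde u\leq e^{Cn}$. Lemma \ref{lem:transfer} yields $\err_\ell\leq e^{Cn-c\ell}$, which implies the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C\geq1$ be the constant of Theorem \ref{thm:high}. If $\ell\geq Cn$, that theorem applies. Otherwise $\min\{\ell,n\}\geq\ell/C$, and Proposition \ref{prop:low} applies for $\ell\geq\ell_0$. Its prefactor is absorbed by decreasing $c$ and increasing $\ell_0$.
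\end{proof}

\begin{rem}
The polynomials that we construct equal $g$ on $\bS$. So no Positivstellensatz on the sphere is needed, and the bounds also hold for the trigonometric variant of \eqref{eq:hier} introduced in \cite{ST}. Running the hierarchy for $g$ and for $-g$ encloses $v^\star(x_0)$ in a certified interval of length at most $2e^{-c\ell}$.
\end{rem}

\section{Lower bounds}

Theorem \ref{thm:main} fails without Assumption 2.2, and its rate cannot be improved. The proofs below use only that $\deg v\leq2\ell$, that $\cL v\geq0$ on $\bB$, and that $v\leq g$ on $\bS$. They therefore apply whichever Positivstellensatz is used. A related loss of accuracy at fixed degree, for stationary averages under vanishing noise, is discussed in \cite{FGHC}.

\begin{thm}\label{thm:lower}
Let $g=x_1$ and $\ell\geq1$.
\begin{enumerate}
\item[(a)] Consider the Ornstein--Uhlenbeck process $F=I$, $f=-\kappa x$. If $0\leq\kappa<1$, then Theorem \ref{thm:main} applies, with constants depending only on $\kappa$. If $\kappa>1$, then Assumptions \ref{asm:1} and 2.1 still hold with $D$ depending only on $\kappa$, but
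\[
v^\star(0)=0\quad\text{and}\quad v^\star_\ell(0)=-1\qquad\text{for all }\ell\leq\frac{(\kappa-1)^2}{4\kappa}\,n .
\]
\item[(b)] For every $n$ there are data satisfying Assumptions \ref{asm:1} and \ref{asm:2}, with an absolute constant $D$, such that $v^\star(0)-v^\star_\ell(0)\geq36^{-\ell-1}/n$ for all $\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The case $\kappa<1$ is covered by Remark \ref{rem:ex}. Let $\kappa>1$, and let $\gamma$ be the centred Gaussian measure with covariance $I/(\kappa n)$. Then $\int\cL v\,d\gamma=0$ for every polynomial $v$.

Let $\sigma\neq0$ be a polynomial of degree $d\leq\ell-1$, normalized in $L^2(\gamma)$. In the coordinates $y=\sqrt{\kappa n}\,x$, the Hermite expansion gives $\int|\nabla_y\sigma|^2d\gamma\leq d$. Integration by parts gives $\int|y\sigma-\nabla_y\sigma|^2d\gamma=n+\int|\nabla_y\sigma|^2d\gamma$. By the triangle inequality,
\[
\kappa n\int|x|^2\sigma^2\,d\gamma\leq\big(\sqrt d+\sqrt{n+d}\big)^2<\kappa n,
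\]
where the last step uses $d<(\kappa-1)^2n/(4\kappa)$. So $\int b\sigma^2d\gamma>0$. Consequently every non-zero element of $\cQ_\ell(b)$ has positive integral against $\gamma$.

Now let $v$ be feasible. The average of $\cL v$ over the orthogonal group is $\bar p(|x|^2)$, where $\bar p$ has degree at most $\ell$ and is non-negative on $[0,1]$. By the Markov--Luk\'acs theorem \cite[Section 1.21]{Szego}, $\bar p(s)$ has the form $p_1^2+s(1-s)p_2^2$ or $sp_1^2+(1-s)p_2^2$, with both terms of degree at most $\ell$. Hence $\bar p(|x|^2)\in\cQ_\ell(b)$. Its integral against $\gamma$ vanishes, so $\bar p=0$. Since $\cL v\geq0$ on $\bB$, it follows that $\cL v=0$.

The operator $\cL$ multiplies the leading form of $v$ by $-\kappa\deg v$. So $v$ is constant, and the best feasible constant is $-1$. By symmetry, $v^\star(0)=0$.

(b) Write $s=|x|^2$, and take $F=(1+s)I$ and $f=\frac1n(1+s)\big(n+2+(n-1)s\big)x$. For $u=b/2$, the polynomial $-\cL u-1=(1+s)^2-1+x\cdot f$ has bounded non-negative coefficients in $s$. So both assumptions hold with an absolute $D$. Direct differentiation shows that $v^\star=\sqrt2\,x_1(1+s)^{-1/2}$.

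Let $v$ be feasible, $w:=v^\star-v\geq0$ and $\eps:=w(0)$. We may assume $n\eps\leq1$. The generator commutes with rotations, so the spherical average $\bar w$ of $w$ satisfies $\cL\bar w\leq0$. The minimum principle on concentric balls gives $\bar w\leq\eps$ on $\bB$. Hence the average of $x_1w$ over each sphere $|x|^2=s\leq1$ is at most $\eps$ in absolute value.

The average of $nx_1v$ over this sphere is a polynomial $\pi(s)$ of degree at most $\ell$. The average of $nx_1v^\star$ is $\sqrt2\,s(1+s)^{-1/2}\in[0,1]$. These differ by at most $n\eps$. So the polynomial $P(s):=(1+s)\pi(s)^2-2s^2$ satisfies $|P|\leq6n\eps$ on $[0,1]$. Its degree is at most $2\ell+1$, and Chebyshev's growth bound gives $2=|P(-1)|\leq6^{2\ell+1}\cdot6n\eps$.
\end{proof}

The threshold $\kappa=1$ in (a) is the onset of metastability. The stationary law $\gamma$ concentrates at radius $\kappa^{-1/2}$, which lies inside the ball exactly when $\kappa>1$.

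\begin{cor}\label{cor:level}
Fix a sufficiently large $D$ and let $0<\eps\leq1/2$. Consider the smallest level $\ell\geq1$ at which $\err_\ell\leq\eps$ for all admissible data.
\begin{enumerate}
\item[(a)] For data in dimension $n$ satisfying Assumption \ref{asm:1}, this level is $\Theta(n+\log(1/\eps))$.
\item[(b)] For data of arbitrary dimension satisfying Assumptions \ref{asm:1} and \ref{asm:2}, it is $\Theta(\log(1/\eps))$. In dimension $n$, the SDP at this level has size $n^{\cO(\log(1/\eps))}$.
\end{enumerate}
\end{cor}

\begin{proof}
The upper bounds are Theorems \ref{thm:high} and \ref{thm:main}, together with $\binom{n+\ell}{\ell}\leq(n+1)^\ell$. For the lower bound in (a), Theorem \ref{thm:lower}(a) with $\kappa=2$ forces $\ell>n/8$, and Theorem \ref{thm:lower}(b) forces $(\ell+1)\log36+\log n\geq\log(1/\eps)$. For (b), use the latter inequality with $n=2$.
\end{proof}

\section{Conclusion}

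For data with bounded tensor norms, one certificate for the mean exit time at a fixed level implies exponential convergence of the exit location hierarchy, uniformly in the dimension. Without such a certificate, the hierarchy can be uninformative up to a level proportional to $n$. Uniform ellipticity guarantees exponential convergence from a level of that order on. The dimension-free rate comes from letting the dynamics act on the certificates themselves, through the identity \eqref{eq:lind}.

Several questions remain open. Our constants deteriorate exponentially with the number of time steps in the proof of Proposition \ref{prop:low}, and they are not meant as practical estimates. We have shown that Assumption 2.2 cannot be omitted, but not that it is necessary for each individual family of diffusions. We also do not know whether the tensor norms in Assumption 2.1 can be replaced by supremum norms. Finally, on the general domains of Remark \ref{rem:general}, we obtain the uniform rate only down to accuracy $e^{-cn}$.

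\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Part (a) follows by padding with zeros, transposing, tensoring and stacking the representing matrices.

For (b), let $G=(G_{\alpha\alpha'})$ and $G'=(G'_{\beta\beta'})$ represent $P$ and $Q$, written in blocks indexed by monomials. The matrix with blocks $G_{\alpha\alpha'}G'_{\beta\beta'}$ represents $PQ$ with respect to $m_j\otimes m_k$. It is a product of two matrices which, up to the order of the tensor factors, are $G\otimes I$ and $G'\otimes I$. So its norm is at most $\|G\|\|G'\|$.

Next, $m_j\otimes m_k=Zm_{j+k}$ for a matrix $Z$ with one non-zero entry in each row. The columns of $Z$ are therefore orthogonal. By Vandermonde's identity, the column indexed by $\gamma$ has squared norm
\[
\sum_{\substack{\alpha+\beta=\gamma\\|\alpha|\leq j,\ |\beta|\leq k}}\frac{|\alpha|!\,|\beta|!\,\gamma!}{\alpha!\,\beta!\,|\gamma|!}
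=\#\{(i,i')\in\N^2:i\leq j,\ i'\leq k,\ i+i'=|\gamma|\}.
\]
Thus $\|Z\|^2\leq1+\min\{j,k\}$, which proves (b).

For (c), note that $\partial_im_k=S_im_k$, where $S_i$ has the entries $\sqrt{|\alpha|\alpha_i}$ in the positions $(\alpha,\alpha-e_i)$ and zeros elsewhere. The matrix $\sum_iS_iS_i^\top$ is diagonal with entries $|\alpha|^2$. The matrix $\sum_iS_i^\top S_i$ is diagonal with entries $(|\alpha|+1)(|\alpha|+n)$ for $|\alpha|<k$, and $0$ otherwise. So
\begin{equation}\label{eq:S}
\Big\|\sum_iS_iS_i^\top\Big\|\leq k^2,\qquad
\Big\|\sum_iS_i^\top S_i\Big\|\leq2kn\quad\text{if }k\leq n .
\end{equation}
If $G$ represents a column $\sigma$, then $S_i^\top G+GS_i$ represents $\partial_i\sigma$; we omit identity factors. By \eqref{eq:S}, the stack of the matrices $S_i^\top G$ has norm at most $k\|G\|$, and the stack of the $GS_i$ has norm at most $\sqrt{2kn}\,\|G\|$. This proves the bound for $(\partial_1\sigma;\dots;\partial_n\sigma)$. For a scalar $p$ we may take $G$ symmetric. Then $2S_i^\top G$ represents $\partial_ip$, which proves the bound for $\nabla p$.

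For the last two bounds, we factor a sum as a block row times a block matrix times a block column. This gives
\begin{equation}\label{eq:haag}
\Big\|\sum_{i,l}\Phi_{il}\otimes X_iY_l\Big\|\leq\big\|(\Phi_{il})\big\|\,\Big\|\sum_iX_iX_i^\top\Big\|^{1/2}\Big\|\sum_lY_l^\top Y_l\Big\|^{1/2}.
\end{equation}
Write $\xi_i=m_j^\top\Phi_im_j=m_j^\top\Phi_i^\top m_j$, where the stack of the $\Phi_i$ has norm $[\xi]_j$. With respect to $m_j\otimes m_k$, the column $\sum_i\xi_i\partial_i\sigma$ is represented by
\[
\sum_i\big(\Phi_i^\top\otimes S_i^\top G+\Phi_i\otimes GS_i\big).
\]
By \eqref{eq:S} and \eqref{eq:haag}, this matrix has norm at most $2k[\xi]_j\|G\|$.

Similarly, write $H_{il}=m_j^\top\Phi_{il}m_j$ with $\|(\Phi_{il})\|=[H]_j$. Since $H$ is symmetric, $\sum_{i,l}H_{il}\partial_i\partial_l\sigma$ is represented by
\[
\sum_{i,l}\Phi_{il}\otimes\big(S_i^\top\cdot S_l^\top G+2\,S_i^\top\cdot GS_l+GS_i\cdot S_l\big).
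\]
Its norm is at most $(2k\sqrt{2kn}+4kn)[H]_j\|G\|\leq7kn[H]_j\|G\|$. In both cases, passing from $m_j\otimes m_k$ to $m_{j+k}$ costs the factor $\|Z\|^2\leq1+j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACH} K. Atkinson, D. Chien and O. Hansen. A spectral method for elliptic equations: the Dirichlet problem. \emph{Adv. Comput. Math.} 33, 2010.

\bibitem{BKS} B. Barak, J. Kelner and D. Steurer. Rounding sum-of-squares relaxations. In \emph{Proc. STOC}, 2014.

\bibitem{Bravyi} S. Bravyi, R. Manson-Sawko, M. Zayats and S. Zhuk. Quantum simulation of a noisy classical nonlinear dynamics. Preprint, 2025.

\bibitem{Davies} E. B. Davies. \emph{Quantum Theory of Open Systems}. Academic Press, 1976.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 1984.

\bibitem{FF} K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.

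\bibitem{FGHC} G. Fantuzzi, D. Goluskin, D. Huang and S. I. Chernyshenko. Bounds for deterministic and stochastic dynamical systems using sum-of-squares optimization. arXiv:1512.05599.

\bibitem{FP} M. Forets and A. Pouly. Explicit error bounds for Carleman linearization. Preprint, 2017.

\bibitem{GM} L. Gamertsfelder and B. Mourrain. The effective countable generalized moment problem. arXiv:2501.09385.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.

\bibitem{HVZ} O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821.

\bibitem{HJV} D. Henrion, M. Junca and M. Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009.

\bibitem{Kellogg} O. D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.

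\bibitem{Liu} J.-P. Liu, H. {\O}. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs. Efficient quantum algorithm for dissipative nonlinear differential equations. \emph{Proc. Natl. Acad. Sci. USA} 118, 2021.

\bibitem{ST} C. Schlosser and M. Tacchi. Specialized effective Positivstellens\"atze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934.

\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

\bibitem{Slot} L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\bibitem{Opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

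\bibitem{Xu} Y. Xu. Sobolev orthogonal polynomials defined via gradient on the unit ball. \emph{J. Approx. Theory} 152, 2008.

\end{thebibliography}
\end{document}
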